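# Error bounds for the diffusion coefficient when the drift is bounded only from above.

Claude

*Autonomous unpublished manuscript*

## Definition of the model and of the risk.

Fix $0<m<M$ and let $\Theta$ consist of all $\sigma\in C^1(\mathbb R)$ with $m\le\sigma\le M$ and $|\sigma'|\le M$. The data are $Y_n=X_{n\Delta}$, $n=0,\dots,N$, where $N\Delta=1$ and
$$dX_t=b(t,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0 .$$
Let $\Theta^{**}$ be the set of pairs $(\sigma,b)$ such that $\sigma\in\Theta$, $b$ is Borel, $b(\cdot,0)$ is bounded, $b(t,\cdot)$ is Lipschitz uniformly in $t$, and
$$b\le M .$$
Let $\Theta^*\subset\Theta^{**}$ contain the pairs whose drift does not depend on $t$. Neither the Lipschitz constant nor the negative part of $b$ is bounded over these classes.

Write $L$ for the continuous occupation density of $(X_t)_{t\le1}$. Fix a compact interval $K$, a point $x\in \operatorname{int}K$ and $\nu>0$. Put $\mathcal L=\{\inf_KL\ge\nu\}$ and, for an estimator $\hat v$,
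$$R(\hat v,\Theta')=\sup_{(\sigma,b)\in\Theta'}\mathbb E_{\sigma,b}\big[\mathbf 1_{\mathcal L}\,|\hat v-\sigma^2(x)|\big].$$
Let $\sigma_0=(m+M)/2$ and let $L^0$ be the occupation density of $X^0=x_0+\sigma_0W$. All lower bounds assume
$$\mathbb P(\inf\nolimits_KL^0>\nu)>0,\tag{P}$$
which holds for every sufficiently small $\nu$.

The Corollary in [Chorowski, 2014] states that the estimator of [Florens-Zmirou, 1993] has risk $O(\Delta^{1/3})$ over $\Theta^*$. Its proof, by Girsanov's theorem, uses the two-sided bound $|b|\le M$, which is presumably what was meant. Under that bound the same proof also covers time-dependent drifts. We determine what the one-sided bound gives.

- Over $\Theta^*$ the Florens-Zmirou estimator with bandwidth $\Delta^{1/3}$ has risk at least of order $\Delta^{1/6}$. No bandwidth $\Delta^\alpha$, $0<\alpha<1/2$, does better than $\Delta^{1/4}$. The same holds for a wide class of local averages of functions of increments (Theorem 1).
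- The minimax rate over $\Theta^*$ is nevertheless $\Delta^{1/3}$. It is attained after an estimated change of scale (Theorem 2).
- Over $\Theta^{**}$ no estimator attains $\Delta^{1/3}$. The minimax rate is $\Delta^{1/4}$, up to a logarithmic factor that we do not determine (Theorem 3).

The classical rate and its optimality are due to [Hoffmann, 1999] and [Hoffmann, 2001]. Later risk bounds include [Chorowski, 2018], for bounded measurable drifts, and [Ella-Mintsa, 2023]. In these works the drift is fixed or controlled from both sides.

**Notation.** Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, do not depend on $\Delta$ or on $(\sigma,b)$, and $\Delta$ is sufficiently small. A bandwidth $h=h_\Delta$ always satisfies $h\to0$ and $h\ge\Delta^\alpha$ for some fixed $\alpha<1/2$. We put
$$w(y)=\big(1-(y-x)^2/h^2\big)_+^3,\qquad N(J)=\#\{n<N:Y_n\in J\}.$$
The norms $\|\cdot\|_p$ refer to Lebesgue measure, $\mathbb E_y$ to the process started at $y$, and $\mathcal F_n$ to the past at time $n\Delta$.

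## Local time.

**Lemma 1.** *Let $p\ge1$. The following hold uniformly over $\Theta^{**}$.*

*(a) For a fixed compact $K'$, let $V_{K'}=\int_0^1\mathbf 1_{K'}(X_t)|b(t,X_t)|dt$. Then $\sup_y\mathbb E[L(y)^p]+\mathbb E[V_{K'}^p]\lesssim1$.*

*(b) If $J\subset K$ is an interval with $|J|\ge\Delta^\alpha$, then*
$$\|\Delta N(J)\|_{L^p(\mathbb P)}\lesssim|J|,\qquad \mathbb P\big(\mathcal L,\ \Delta N(J)<\nu|J|/3\big)\lesssim\Delta^p .$$

*(c) Along any sequence with $\|\sigma-\sigma_0\|_\infty\to0$ and $\mathbb E\int_0^1|b(t,X_t)|dt\to0$, we have*
$$\sup_{t\le1}|X_t-X^0_t|+\sup_K|L-L^0|\to0\quad\text{in probability}.$$
*Here the drift may be random, if it is independent of $W$.*

*Proof.* (a) Let $u'(z)=-(z-y+1)\mathbf 1_{(y-1,y]}(z)$. The function $u$ has oscillation $1/2$, and $u''=\delta_y-\mathbf 1_{(y-1,y)}$. The one-sided bound gives $u'b\ge|u'|(|b|-2M)$. By the Itô–Tanaka formula,
$$\frac{m^2}2L(y)+\int_0^1|u'(X_t)||b(t,X_t)|dt\le C+\Big|\int_0^1(u'\sigma)(X_t)dW_t\Big|.$$
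The right side has bounded moments, and $|u'|\ge1/2$ on $[y-1/2,y]$. Cover $K'$ by finitely many such intervals.

(b) Let $K'$ be the closed $|K|$-neighbourhood of $K$. Call a sampling step *long* if during it the path crosses a subinterval of $K'$ of length $|J|/4$. Outside an event of probability $CNe^{-c|J|^2/\Delta}$, the martingale part of $X$ oscillates by less than $|J|/8$ in every step. There are then at most $8V_{K'}/|J|$ long steps.

Let $J^-$ and $J^+$ be concentric with $J$, of half and twice its length. A step that is not long stays in $J^+$ if it starts in $J$, and starts in $J$ if it meets $J^-$. Hence
$$\int_{J^-}L-\frac{8\Delta V_{K'}}{|J|}\le\Delta N(J)\le\int_{J^+}L+\frac{8\Delta V_{K'}}{|J|}.$$
Both claims follow from (a) and $\Delta/|J|^2\le\Delta^{1-2\alpha}$.

(c) The paths converge by Doob's inequality. Tanaka's formula gives
$$\tfrac12\sigma^2(y)L(y)=(X_1-y)^+-(x_0-y)^+-\int_0^1\mathbf 1_{\{X_t>y\}}b\,dt-Z(y),$$
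where $Z(y)=\int_0^1\mathbf 1_{\{X_t>y\}}\sigma(X_t)dW_t$. The drift term tends to zero uniformly in $y$. For each $y$, $Z(y)$ converges in $L^2$ to its counterpart for $X^0$. By (a), $\mathbb E|Z(y)-Z(y')|^4\lesssim|y-y'|^2$. Thus $Z$ is tight in $C(K)$ and the convergence is uniform. □

## Sums along the sample.

In this section $(\sigma,b)\in\Theta^*$. Put
$$I=[x-4h,x+4h],\qquad H=[x+3h,x+4h],\qquad A=\int_I|b| .$$
The letter $\Lambda$ denotes quantities of the form $Ce^{CA}$, where $C$ may change from line to line and depend on a moment order.

Let $\mu\propto\sigma^{-2}\exp(\int2b/\sigma^2)$ be the speed density, normalised by $\int_H\mu=h$. The function $\log\mu$ has variation at most $C(A+h)$ on $I$, and $(\log\mu)'\le C$ everywhere. Therefore
$$\Lambda^{-1}\le\mu\le\Lambda\ \text{ on }I,\qquad \mu\ge\Lambda^{-1}\ \text{ on }[x-2,x+4h],\qquad \mu\ge\tfrac12\ \text{ on }[x-4h,x+3h].\tag1$$

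We use the standard description of a scalar diffusion (see [Fukushima, 2010]). The semigroup $P_t$ is symmetric in $L^2(\mu)$ and has a continuous density $p_t$ with respect to $\mu$. Its generator is $\mathcal Au=(2\mu)^{-1}(\sigma^2\mu u')'$ and its Dirichlet form is $\frac12\int\sigma^2u'^2\mu$.

Define
$$\ell_k=\frac\Delta h\#\{n<k:Y_n\in H\},\qquad [G]=\Delta\|G\|_\infty+\sqrt\Delta\,\|G\|_2+\sqrt h\,\|G\|_1 ,$$
where $\|G\|_\infty=\sup|G|$.

**Lemma 2.** *Let $p\ge1$. For every starting point:*

*(a) If $G$ is bounded, measurable and zero outside $I$, then*
$$\Big\|\max_{k\le N}\Big|\Delta\sum_{n<k}G(Y_n)-\ell_k\int G\mu\Big|\Big\|_{L^p(\mathbb P)}\le\Lambda[G].$$

*(b) $\mathbb P(\mathcal L)\lesssim h^p+e^{-pA}$.*

*Proof.*

1 (Heat kernel) For $y\in I$, $t\le1$ and absolutely continuous $u$,
$$u(y)^2\le2t^{-1/2}\int_{y-\sqrt t}^yu^2+2t^{1/2}\int_{y-\sqrt t}^yu'^2 .$$
Take $u=P_tg$, whose Dirichlet energy is at most $\|g\|_{L^2(\mu)}^2/t$. By (1), $|P_tg(y)|^2\le\Lambda t^{-1/2}\|g\|^2_{L^2(\mu)}$. Duality and Cauchy–Schwarz give
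$$p_t(y,y')\le\Lambda t^{-1/2}\qquad(y,y'\in I,\ t\le1).\tag2$$

2 (Second moments) Subtracting $h^{-1}\mathbf 1_H\int G\mu$ increases $[G]$ by at most a factor $\Lambda$. We may therefore assume $\int G\mu=0$.

Define $u$ by $u'(y)=2(\sigma^2\mu)^{-1}(y)\int_{-\infty}^yG\mu$. Then $\mathcal Au=G$ almost everywhere and $u'=0$ outside $I$. Itô's formula gives $|\int_0^tP_rG\,dr|\le\Lambda h\|G\|_1$.

Compare this integral with $Q_j=\Delta\sum_{0\le i<j}P_{i\Delta}G$ by spectral calculus, as in [Altmeyer and Chorowski, 2018]. For $z\ge0$,
$$0\le\Delta\sum_{0\le i<j}e^{-zi\Delta}-\int_0^{j\Delta}e^{-zr}dr\le\Delta .$$
So $Q_j-\int_0^{j\Delta}P_rG\,dr$ has $L^2(\mu)$-norm at most $\Delta\|G\|_{L^2(\mu)}$, and $\int|GQ_j|\mu\le\Lambda[G]^2$. For $y\in I$ and $k\le N$, (2) yields
$$\mathbb E_y\Big(\Delta\sum_{1\le n<k}G(Y_n)\Big)^2\le2\Delta\sum_{1\le n<k}\mathbb E_y|GQ_{k-n}|(Y_n)\le\Lambda[G]^2 .$$
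The term $n=0$ is at most $[G]$. If $y\notin I$, apply the Markov property at the first observation in $I$.

Thus there is $\kappa=\Lambda[G]$ such that $\Sigma_k=\Delta\sum_{n<k}G(Y_n)$ has increments bounded by $\kappa$ and $\mathbb E_y\Sigma_k^2\le\kappa^2/4$ for all $y$ and $k\le N$.

3 (All moments) Stop when $|\Sigma_k|$ first exceeds $2\kappa$. The Markov property and Chebyshev's inequality give
$$\tfrac34\,\mathbb P_y(\max\nolimits_k|\Sigma_k|>2\kappa)\le\mathbb P_y(|\Sigma_N|>\kappa)\le\tfrac14 .$$
By iteration, $\mathbb P_y(\max_k|\Sigma_k|>3j\kappa)\le3^{-j}$. This proves (a).

4 (Large $A$ makes $\mathcal L$ unlikely) Let $y=x+4h$ and $q(z)=\exp(\int_z^y2b/\sigma^2)$. Since $b\le2M-|b|$, we have $q\lesssim1$ on $I$ and $q\lesssim e^{-cA}$ on the unit interval immediately to the left of $I$.

Let $\chi$ rise linearly from $0$ to $1$ across that unit interval and be constant on either side. Put $u'=-\chi q\mathbf 1_{(-\infty,y]}$. Then $u$ has oscillation $\lesssim h+e^{-cA}$, its derivative jumps by $1$ at $y$, and elsewhere $\mathcal Au=-\frac12\sigma^2\chi'q$. The Itô–Tanaka formula gives $\sup_z\mathbb E_zL(y)\lesssim h+e^{-cA}$.

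By Kac's moment formula, $\mathbb E[L(y)^k]\le k!\,(\sup_z\mathbb E_zL(y))^k$. Since $L(y)\ge\nu$ on $\mathcal L$, (b) follows. □

## Error of the Florens-Zmirou estimator and its relatives.

Let $f:\mathbb R^d\to\mathbb R$ satisfy $|f(z)-f(z')|\le C(1+|z|+|z'|)^C|z-z'|$. Put $\rho(v)=\mathbb Ef(\sqrt vZ)$, with $Z$ standard normal in $\mathbb R^d$, and assume $\rho'>0$ on $[m^2,M^2]$. Define
$$F_n=f\Big(\frac{Y_{n+1}-Y_n}{\sqrt\Delta},\dots,\frac{Y_{n+d}-Y_{n+d-1}}{\sqrt\Delta}\Big),\qquad \bar F=\frac{\sum_{n\le N-d}\mathbf 1_{\{|Y_n-x|<h\}}F_n}{\sum_{n\le N-d}\mathbf 1_{\{|Y_n-x|<h\}}},$$
with $0/0=0$. Let $\hat v_{f,h}$ minimise $|\rho(v)-\bar F|$ over $v\in[m^2,M^2]$.

For $f(z)=z^2$, $\bar F$ is the Florens-Zmirou estimator $\sigma^2_{FZ}(x,h)$. Other examples are $z^2\wedge1$, the bipower function $|z_1z_2|$, and $\operatorname{median}(z_1^2,z_2^2,z_3^2)$.

**Theorem 1.** *Fix such an $f$. Let $h\to0$ with $h\ge\Delta^\alpha$ for some $\alpha<1/2$. Under (P),*
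$$R(\hat v_{f,h},\Theta^*)\gtrsim h+\sqrt\Delta/h .$$
*If $d=1$ and $f$ is bounded and Lipschitz, then $R(\hat v_{f,h},\Theta^{**})\lesssim h+\sqrt\Delta/h$.*

The unfavourable drift is a negative spike of width $\sqrt\Delta$, a smoothed version of the drift of skew Brownian motion. Sums concentrated at that scale were studied in [Jacod, 1998] and [Lejay et al., 2019]. To show that no $f$ is unaffected by all spikes, we use the fact that an oscillating drift lowers the apparent diffusion coefficient (cf. [Pavliotis and Stuart, 2007]).

*Proof.*

1 (Reduction to a deterministic bias) Take pairs in $\Theta^*$ with $\sigma(x)=\sigma_0$, $A\lesssim1$, $\sup_y\mathbb E_yF_0^2\lesssim1$ and $\mathbb P(\mathcal L)\gtrsim1$. Put
$$G(y)=\mathbf 1_{\{|y-x|<h\}}\big(\mathbb E_yF_0-\rho(\sigma_0^2)\big),\qquad\beta=\Big|\int G\mu\Big|,$$
and suppose that
$$[G]+\sqrt{\Delta h}=o(\beta),\qquad\beta=o(h).\tag3$$
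The variables $\mathbf 1_{\{|Y_n-x|<h\}}(F_n-\mathbb E[F_n|\mathcal F_n])$ are orthogonal at lags of at least $d$. By Lemma 1(b), $\Delta$ times their sum is $O_{\mathbb P}(\sqrt{\Delta h})$.

Apply Lemma 2(a) to $G$ and to $\mathbf 1_{(x-h,x+h)}$. By Lemma 1(b), $\mathbb P(\mathcal L,\ \ell_{N-d+1}<\nu/4)\to0$. Hence, on $\mathcal L$,
$$\bar F-\rho(\sigma_0^2)=(1+o_{\mathbb P}(1))\,\frac{\int G\mu}{\int_{x-h}^{x+h}\mu}.$$
The risk is therefore $\gtrsim\beta/h$.

2 (The bias of a spike) For a compactly supported Lipschitz function $g$, let $d\xi_t=g(\xi_t)dt+\sigma_0dW_t$. Define
$$\gamma_g(y)=\mathbb E_yf(\xi_1-\xi_0,\dots,\xi_d-\xi_{d-1})-\rho(\sigma_0^2),$$
$$\mu_g(y)=\exp\Big(-\frac2{\sigma_0^2}\int_y^\infty g\Big),\qquad\mathcal B(g)=\int\gamma_g\mu_g .$$
Let $\mathcal E_g$ be the stochastic exponential of $\sigma_0^{-1}\int g(y+\sigma_0W_t)dW_t$ at time $d$. By Girsanov's theorem,
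$$\gamma_g(y)=\mathbb E\big[f(\sigma_0W_1,\dots,\sigma_0(W_d-W_{d-1}))\,(\mathcal E_g-1)\big].$$
The factor $\mathcal E_g-1$ vanishes unless $y+\sigma_0W$ meets the support of $g$. So $\gamma_g$ is bounded and has Gaussian decay.

For $g=z_1g_1+z_2g_2$, these bounds are locally uniform in $(z_1,z_2)\in\mathbb C^2$. Consequently $\mathcal B(z_1g_1+z_2g_2)$ is entire.

3 (Some nonpositive spike has nonzero bias) First we allow both signs. Let $U(y)=a(1-\cos2\pi y)$ and consider the periodic drift $\frac12\sigma_0^2kU'(ky)$. As $k\to\infty$, for arbitrary starting points, $\xi-\xi_0$ converges in law to a Brownian motion with variance parameter
$$v_a=\sigma_0^2\Big(\int_0^1e^U\int_0^1e^{-U}\Big)^{-1};$$
see [Bensoussan et al., 1978, Chapter 3]. Fix $a>0$ so that $m^2\le v_a<\sigma_0^2$.

For integers $k,r\ge1$, let $g_{k,r}$ be this drift multiplied by $\mathbf 1_{[0,r]}$. All the scale functions involved are uniformly bi-Lipschitz. Displacements up to time $d$ therefore have Gaussian tails, uniformly in $k$ and $r$.

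It follows that $\gamma_{g_{k,r}}(y)$ equals its periodic counterpart on $[0,r]$, and zero elsewhere, up to an error $Ce^{-c\operatorname{dist}(y,\{0,r\})^2}$. Hence
$$\limsup_{k\to\infty}\mathcal B(g_{k,r})\le r\big(\rho(v_a)-\rho(\sigma_0^2)\big)\int_0^1e^U+C,$$
which is negative for large $r$.

Fix $g_0$ with $\mathcal B(g_0)\ne0$. The entire function $\mathcal B(z_1g_0^++z_2g_0^-)$ is nonzero at $(1,-1)$, so it cannot vanish throughout any square $(-t,0)^2$. There are thus functions $g\le0$ with $\mathcal B(g)\ne0$ and arbitrarily small $\|g\|_1$.

4 (The term $\sqrt\Delta/h$) For such a $g$, take
$$\sigma\equiv\sigma_0,\qquad b(y)=\Delta^{-1/2}g\big((y-x)/\sqrt\Delta\big).$$
By Lemma 1(a), $\mathbb E\int_0^1|b(X_t)|dt\lesssim\|g\|_1$. By Lemma 1(c) and (P), we can fix $g$ so small that $\mathbb P(\mathcal L)\gtrsim1$.

The process $(X_{t\Delta}-x)/\sqrt\Delta$ is a copy of $\xi$. Therefore
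$$\int G\mu=\sqrt\Delta\,(\mathcal B(g)+o(1)),\qquad[G]\lesssim\Delta^{3/4}+\sqrt{\Delta h}.$$
Condition (3) holds, and the risk is $\gtrsim\sqrt\Delta/h$.

5 (The term $h$) We may assume $h\ge\Delta^{1/4}$. Take $b=0$ and $\sigma=\sigma_0+ch(1-w)$, with $c>0$ small. Lemma 1(c) again gives $\mathbb P(\mathcal L)\gtrsim1$.

Freezing $\sigma$ at the starting point changes the normalised increments by $O(\sqrt\Delta)$ in every $L^p$. Thus $\mathbb E_yF_0=\rho(\sigma^2(y))+O(\sqrt\Delta)$. It follows that $\beta\asymp h^2$ and $[G]+\sqrt{\Delta h}\lesssim h^{5/2}$, so the risk is $\gtrsim h$.

6 (Upper bound) Let $V_n$ be the contribution of step $n$ to $V_{[x-1,x+1]}$, and let $\Omega_n=\frac12\wedge\sup|X_t-Y_n|$ over that step. If $|Y_n-x|<h$, then
$$\mathbb E[\Omega_n|\mathcal F_n]\lesssim\mathbb E[V_n|\mathcal F_n]+\sqrt\Delta,$$
and $|\sigma(X_t)-\sigma(x)|\lesssim h+\Omega_n$ throughout the step. Unless $\Omega_n=\frac12$, the drift contributes at most $V_n$ to the increment.

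Put $F_n^0=f(\sigma(x)(W_{(n+1)\Delta}-W_{n\Delta})/\sqrt\Delta)$. Since $f$ is bounded and Lipschitz, the Burkholder–Davis–Gundy inequality gives, for $|Y_n-x|<h$,
$$\mathbb E[|F_n-F_n^0|\,|\mathcal F_n]\lesssim h+\Delta^{-1/2}\mathbb E[V_n|\mathcal F_n].$$
The variables $F_n^0-\rho(\sigma^2(x))$ are bounded martingale differences. By Lemma 1,
$$\mathbb E\Big|\Delta\sum_{n<N}\mathbf 1_{\{|Y_n-x|<h\}}\big(F_n-\rho(\sigma^2(x))\big)\Big|\lesssim h^2+\sqrt\Delta+\sqrt{\Delta h}.$$
On $\mathcal L$ we have $\Delta N((x-h,x+h))\gtrsim h$, except with probability $O(\Delta)$. Dividing completes the proof. □

**Corollary.** *Under (P), for the bandwidths of Theorem 1,*
$$R(\sigma^2_{FZ}(x,h)\wedge M^2,\Theta^*)\gtrsim\Delta^{1/4}.$$
*For $h\asymp\Delta^{1/3}$ this risk is $\gtrsim\Delta^{1/6}$.*

*Proof.* Projection onto $[m^2,M^2]$ does not increase the error. Apply Theorem 1 with $f(z)=z^2$. □

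## Error after a change of scale.

Applying the scale function to $X$ removes the drift. Near $x$, the derivative of this function is almost proportional to $1/\mu$, and $\mu$ can be estimated by a histogram. The bins must be much narrower than a typical increment.

Set $h=\Delta^{1/3}$ and let $\lambda$ be a multiple of $\Delta/h$ nearest to $\nu/8$. Let $\tau$ and $\tau'$ be the first indices at which $\ell_n$ equals $\lambda$ and $2\lambda$. Divide $I_3=[x-3h,x+3h]$ into $\lceil1/h\rceil$ equal bins, and on each bin $B$ put
$$\hat\mu=\frac{\Delta}{\lambda|B|}\#\{n<\tau:Y_n\in B\}.$$
Define $S$ by $S(x)=0$, $S'=1/(\hat\mu\vee\frac12)$ on $I_3$, and $S'=0$ elsewhere. The estimator is
$$\hat v_S=M^2\wedge\frac{\sum_{\tau\le n<\tau'}w(Y_n)\,\big(S(Y_{n+1})-S(Y_n)\big)^2}{\Delta\sum_{\tau\le n<\tau'}w(Y_n)\,S'(Y_n)^2}.$$
We set $\hat v_S=0$ if $\ell_N<2\lambda$ or the denominator vanishes.

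**Theorem 2.** *For every $p\ge1$,*
$$\sup_{(\sigma,b)\in\Theta^*}\mathbb E_{\sigma,b}\big[\mathbf 1_{\mathcal L}\,|\hat v_S-\sigma^2(x)|^p\big]\lesssim\Delta^{p/3}.$$

*Proof.* Define $s$ by $s(x)=0$ and $s'=\mathbf 1_I\,\sigma^2(x)/(\sigma^2\mu)$. On $I$ it is a scale function. Put
$$\varepsilon^2=h^{-1}\int_{I_3}(S'-s')^2 .$$
By (1), $\varepsilon\lesssim1$. We call a quantity *negligible* if it is $O(\Lambda h^k)$ for every $k$.

1 (Histogram error) A bin has length $|B|\asymp h^2$, so $[\mathbf 1_B]/|B|\lesssim\sqrt h$. Let $\bar\mu$ be the binwise average of $\mu$. By Lemma 2(a), on each bin $\mathbf 1_{\{\tau\le N\}}(\hat\mu-\bar\mu)$ has $L^p(\mathbb P)$-norm at most $\Lambda\sqrt h$.

The variation of $\mu$ on $I$ is at most $\Lambda$, so $h^{-1}\int_{I_3}(\mu-\bar\mu)^2\le\Lambda|B|/h\le\Lambda h$. On $I_3$ we also have $\mu\ge\frac12$ and $s'=1/\mu+O(h)$. Since $t\mapsto1/(t\vee\frac12)$ is Lipschitz,
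$$\|\mathbf 1_{\{\tau\le N\}}\,\varepsilon\|_{L^p(\mathbb P)}\le\Lambda\sqrt h.\tag4$$

2 (One step of the diffusion) In Steps 2 and 3 the function $S$ is fixed. Write $\delta u=u(X_\Delta)-u(X_0)$ and
$$\Gamma(u,v)(y)=\Delta^{-1}\mathbb E_y[\delta u\,\delta v]-(\sigma^2u'v')(y),\qquad\Omega=8h\wedge\sup_{t\le\Delta}|X_t-X_0| .$$
If $u'$ vanishes outside $I$, then $|\delta u|\le\|u'\|_\infty\Omega$.

Start at $y\in I_3$. Until $X$ leaves $I$, the process $s(X)$ is a martingale and $\Lambda^{-1}\le s'\le\Lambda$. Leaving $I$ requires a displacement of at least $h$. Hence $\|\Omega\|_{L^p(\mathbb P_y)}\le\Lambda\sqrt\Delta$ for every $p$, and $\mathbb P_y(\Omega\ge h)$ is negligible. With $a=\sigma^2s'^2$ we obtain, up to negligible terms,
$$\mathbb E_y\delta s=0,\qquad\Gamma(s,s)(y)=\frac1\Delta\int_0^\Delta(P_ta-a)(y)\,dt.\tag5$$

For $q$ of bounded variation on $I$, let $\operatorname{osc}q$ be its variation on $I\cap[y-\Omega,y+\Omega]$. The moment bounds give
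$$\mathbb E_y\big[(1+\Omega^2/\Delta)\mathbf 1_{\{\Omega\ge|y-z|\}}\big]\le\Lambda\big(1\wedge\Delta|y-z|^{-2}\big).$$
Integrating against $dy\,|dq|(z)$ yields
$$\int_{I_3}\mathbb E_y\big[(1+\Omega^2/\Delta)\operatorname{osc}q\big]dy\le\Lambda\sqrt\Delta\,\operatorname{Var}_I(q).\tag6$$

Apply (6) first to $q=a$, whose variation is at most $\Lambda$, and use (5). Then apply it to $q=w'/s'$, whose supremum and variation are at most $\Lambda/h$. For the latter function,
$$\Gamma(w,s)=q\,\Gamma(s,s)+\Delta^{-1}\mathbb E_y[(\delta w-q(y)\delta s)\,\delta s],\qquad|\delta w-q(y)\delta s|\le|\delta s|\operatorname{osc}q .$$
Since $\sqrt\Delta=h^{3/2}$, the two applications give
$$\int_{I_3}|\Gamma(s,s)|\le\Lambda h^{3/2},\qquad\int_{I_3}|\Gamma(w,s)|\le\Lambda h^{1/2}.\tag7$$

3 (The bias is quadratic in $\varepsilon$) We claim that $G=w\,\Gamma(S,S)$ satisfies
$$\|G\|_\infty\le\Lambda,\qquad\|G\|_1\le\Lambda h(\varepsilon+\sqrt h),\qquad\Big|\int G\mu\Big|\le\Lambda h(\varepsilon^2+h).\tag8$$
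The first bound follows from the moments of $\Omega$.

Let $\zeta$ be the piecewise linear cutoff equal to $1$ on $[x-2h,x+2h]$ and to $0$ outside $I_3$. Put $\psi=\zeta(S-s)$. Then $\|\psi\|_\infty\lesssim h\varepsilon$ and $\|\psi'\|_2^2\lesssim h\varepsilon^2$. Up to a negligible term,
$$G=w\Gamma(s,s)+2w\Gamma(s,\psi)+w\Gamma(\psi,\psi).$$

Write $\langle\cdot\rangle=\int\mathbb E_y[\cdot]\mu(y)dy$. The spectral theorem gives $\langle(\delta\psi)^2\rangle\le\Delta\int\sigma^2\psi'^2\mu$. Together with Cauchy–Schwarz, this implies
$$\int w|\Gamma(\psi,\psi)|\mu\le\Lambda h\varepsilon^2,\qquad\int w|\Gamma(s,\psi)|\mu\le\Lambda h\varepsilon .$$
With (7), this proves the second bound in (8). For the third, it remains to find cancellation in the terms containing $s$.

We have $\|\mathcal Aw\|_{L^1(\mu)}\le\Lambda/h$. By symmetry, for $t\le\Delta$,
$$\Big|\int w(P_ta-a)\mu\Big|=\Big|\int a(P_tw-w)\mu\Big|\le\|a\|_\infty\,\Delta\,\|\mathcal Aw\|_{L^1(\mu)}\le\Lambda h^2 .$$
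So (5) gives $|\int w\Gamma(s,s)\mu|\le\Lambda h^2$.

For the cross term, exchange $X_0$ and $X_\Delta$ in $\langle w(X_0)\psi(X_\Delta)\delta s\rangle$. This gives
$$\langle w(X_0)\,\delta s\,\delta\psi\rangle=-\langle\psi(X_0)\,\delta w\,\delta s\rangle-2\langle(w\psi)(X_0)\,\delta s\rangle,$$
and the last term is negligible by (5). Since $\sigma^2s'\mu$ is constant on $I$, integration by parts gives $\int w\sigma^2s'\psi'\mu=-\int\psi\sigma^2s'w'\mu$. Thus, up to a negligible term,
$$\int w\Gamma(s,\psi)\mu=-\int\psi\,\Gamma(w,s)\mu .$$
By (7), the right side is at most $\Lambda h^{3/2}\varepsilon\le\Lambda h(\varepsilon^2+h)$ in absolute value. This proves (8).

4 (Numerator and denominator) Let $T$ and $D$ be the numerator and denominator in $\hat v_S$. On $\{\tau'\le N\}$,
$$T-\sigma^2(x)D=\mathcal M+\Delta\sum_{\tau\le n<\tau'}G(Y_n)+O(hD),$$
where $\mathcal M$ is the sum of the terms of $T$, each centred given $\mathcal F_n$. All norms in this step are restricted to $\{\tau'\le N\}$.

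The Burkholder–Rosenthal inequality, the moments of $\Omega$ and Lemma 1(b) give
$$\|\mathcal M\|_{L^p(\mathbb P)}\le\Lambda\sqrt{\Delta h}=\Lambda h^2 .$$

Next apply Lemma 2(a) conditionally on $\mathcal F_\tau$, noting that $\ell_{\tau'}-\ell_\tau=\lambda$. By (8), $[G]\le\Lambda(h^2+h^{3/2}\varepsilon)$. Using (4) and the last bound in (8), we get
$$\Big\|\Delta\sum_{\tau\le n<\tau'}G(Y_n)\Big\|_{L^p(\mathbb P)}\le\Lambda h^2 .$$

The same lemma applied to $wS'^2$, together with (4), gives
$$\|D-D_0\|_{L^p(\mathbb P)}\le\Lambda h^{3/2},\qquad D_0=\lambda\int ws'^2\mu\ge h/\Lambda .$$
Hence $\mathbb P(\tau'\le N,\ D<D_0/2)$ is negligible.

5 (Conclusion) By Lemma 1(b), $\mathbb P(\mathcal L,\ \ell_N<2\lambda)$ is negligible too. The error never exceeds $M^2$, so Step 4 gives
$$\mathbb E\big[\mathbf 1_{\mathcal L}|\hat v_S-\sigma^2(x)|^{2p}\big]^{1/2}\lesssim1\wedge\Lambda h^p .$$
By Cauchy–Schwarz and Lemma 2(b), for every $k$,
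$$\mathbb E\big[\mathbf 1_{\mathcal L}|\hat v_S-\sigma^2(x)|^p\big]\lesssim(h^k+e^{-kA})\,(1\wedge\Lambda h^p).$$
Here $\Lambda$ does not depend on $k$. For $k$ large enough, the right side is $\lesssim h^p$ uniformly in $A$. □

## Minimax rates and time-dependent drift.

Theorem 2 learns the drift from one part of the path and corrects for it on another. If the drift may change with time, the rate $\Delta^{1/3}$ is lost for every estimator.

**Theorem 3.** *Assume (P). With infima over all estimators based on $Y_0,\dots,Y_N$,*
$$\inf_{\hat v}R(\hat v,\Theta^*)\asymp\Delta^{1/3},\qquad\frac{\Delta^{1/4}}{\log(1/\Delta)}\lesssim\inf_{\hat v}R(\hat v,\Theta^{**})\lesssim\Delta^{1/4}.$$
*The lower bounds hold already for drifts $b\le0$.*

We hide a change of variance behind rare downward kicks. Moment matching was used to hide a change of variance in regression by [Wang et al., 2008]. Extremal polynomials were used for one-sided shifts by [Carpentier et al., 2021].

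*Proof.* The upper bounds follow from Theorem 2, and from Theorem 1 with $f(z)=z^2\wedge1$ and $h=\Delta^{1/4}$. For the lower bound over $\Theta^{**}$, set
$$h=\frac{\Delta^{1/4}}{\log N},\qquad k=\Big\lceil\frac{\log N}{\sqrt{\log\log N}}\Big\rceil,\qquad\eta=ch,\qquad\sigma_1^2=\sigma_0^2(1+\eta w^2).$$
Choose $c>0$ so small that $\sigma_1\in\Theta$.

1 (The two priors) For polynomials $q$ of degree at most $k$, Markov's inequality states $\sup_{[0,1]}|q'|\le2k^2\sup_{[0,1]}|q|$. With $t_0=1/(4k^2)$, it implies $\sup_{[0,1]}|q|\le2\sup_{[t_0,1]}|q|$, and hence $|q'(0)|\le4k^2\sup_{[t_0,1]}|q|$.

By the Hahn–Banach theorem, $q\mapsto q'(0)$ is represented by a signed measure on $[t_0,1]$ of total variation at most $4k^2$. Dividing it by $t$ gives a signed measure $\Pi=\Pi^+-\Pi^-$ with
$$\int t^j\,d\Pi=\mathbf 1_{\{j=2\}}\quad(1\le j\le k),\qquad\int t\,d|\Pi|\le4k^2,\qquad\int d|\Pi|\le16k^4.\tag9$$
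Complete $\eta\Pi^+$ and $\eta\Pi^-$ to probability measures $\pi_0$ and $\pi_1$ by adding atoms at zero. Both atoms have mass at least $1/2$ for large $N$.

Under $\mathbb P^i$, $i=0,1$, the diffusion coefficient is $\sigma_i$. Independently of $W$, draw i.i.d. variables $\theta_n\sim\pi_i$, and set
$$b(t,y)=-\sigma_0\Delta^{-3/2}\,w(y)\sum_{n<N}\theta_n\mathbf 1_{[n\Delta,\,n\Delta+\Delta^2]}(t).$$
Every realisation belongs to $\Theta^{**}$. Under $\mathbb P^i$ the observations form a Markov chain.

2 (Gaussian approximation) Let $d_H$ denote Hellinger distance. For $\sigma\in\Theta$, zero drift, starting point $y$ and $t\le1$,
$$d_H^2\big(\operatorname{Law}(X_t),\mathcal N(y,\sigma^2(y)t)\big)\lesssim t.\tag{10}$$
To see this, let $F(z)=\int_y^z1/\sigma$. The process $F(X)$ has unit diffusion coefficient and bounded drift. By Girsanov's theorem, the laws of $X_t$ and $F^{-1}(W_t)$ are at squared distance $O(t)$.

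The log-ratio of the density of $F^{-1}(W_t)$ to the normal density in (10) is $O(|z-y|+|z-y|^3/t)$. Now (10) follows from $d_H^2(p,q)\lesssim\int(p+q)\log^2(p/q)$.

Consider a step from $y$ with kick $\theta$. Without noise, the kick moves $y$ to $y-\sigma_0\sqrt\Delta\,u_\theta$, where
$$0\le u_\theta\le\theta,\qquad u_\theta=\theta w(y)+O(\sqrt\Delta/h).$$
By Gronwall's lemma, the noise during the kick changes this position by $O(\Delta)$ in $L^2$.

Apply (10) to the rest of the step, and use the convexity of $d_H^2$. Replacing the mean and variance in (10) by $y-\sigma_0\sqrt\Delta u_\theta$ and $\sigma_i^2(y)\Delta$ costs another $O(\Delta)$. So the law of the increment divided by $\sigma_0\sqrt\Delta$ is within squared distance $O(\Delta)$ of the density
$$q_i=\int\varphi_{v_i}(\cdot+u_\theta)\,\pi_i(d\theta),\qquad v_0=1,\quad v_1=1+\eta w(y)^2 .$$
Here $\varphi_v$ is the $\mathcal N(0,v)$ density. Write $\varphi=\varphi_1$.

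3 (The chains cannot be distinguished) The map $(u,v)\mapsto\varphi_v(\cdot+u)$ is smooth from $[0,1]\times[1,3/2]$ into $L^2(1/\varphi)$. In that space,
$$q_0-q_1=\eta\Big\{\int\big(\varphi(\cdot+\theta w(y))-\varphi\big)\Pi(d\theta)-\frac{w(y)^2}2\varphi''\Big\}+O\Big(k^4\eta\Big(\eta+\frac{\sqrt\Delta}h\Big)\Big).$$
The remainder is $O(k^4\sqrt\Delta)$.

The derivatives $\varphi^{(j)}$ are orthogonal in $L^2(1/\varphi)$, with squared norms $j!$. By (9), all terms of order $j\le k$ in the Taylor expansion of the braces cancel. The squared norm of the braces is therefore at most $16k^4\sum_{j>k}1/j!\lesssim\Delta$.

Since $q_0\ge\varphi/2$, the two transition kernels are at squared Hellinger distance $O(k^8\Delta)$. If $|y-x|>2h$, the two dynamics agree until the path has moved by $h$, and the bound improves to $Ce^{-ch^2/\Delta}$.

By Lemma 1(b), the sum of these squared distances along the chain has $\mathbb P^0$-expectation $O(k^8h)=o(1)$. Up to normalisation, this sum is the Hellinger process. When it tends to zero in probability and the initial laws agree, the total variation distance tends to zero [Jacod and Shiryaev, 2003, Section V.4]. Hence the two laws of $(Y_0,\dots,Y_N)$ are at total variation distance $o(1)$.

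4 (The event $\mathcal L$) This event is not determined by the observations, so we approximate it. The variable $\theta_n$ is independent of $Y_n$ and has mean at most $4k^2\eta$. Therefore
$$\mathbb E^i\int_0^1|b(t,X_t)|dt\lesssim k^2\eta\sqrt\Delta\;\mathbb E^iN([x-2h,x+2h])+o(1)\lesssim\frac{k^2}{\log^2N}+o(1)\to0 .$$
Thus Lemma 1(c) applies under both priors.

Let $E_0=\{\inf_KL^0>\nu\}$ and $p_0=\mathbb P(E_0)>0$. Choose a continuous functional $\Xi:C[0,1]\to[0,1]$ with $\mathbb E|\Xi(X^0)-\mathbf 1_{E_0}|\le p_0/8$. Let $\Xi_N$ be its value at the polygonal interpolation of the observations. By Lemma 1(c),
$$\liminf\mathbb E^0\Xi_N\ge\tfrac78p_0,\qquad\limsup\mathbb E^i(\Xi_N-\mathbf 1_{\mathcal L})^+\le\tfrac18p_0 .$$

5 (Conclusion) By Steps 3 and 4, every test $\phi\in\{0,1\}$ based on the observations satisfies
$$\mathbb P^0(\mathcal L,\phi=1)+\mathbb P^1(\mathcal L,\phi=0)\ge\mathbb E^0[\Xi_N\phi]+\mathbb E^1[\Xi_N(1-\phi)]-\frac{p_0}4-o(1)\ge\frac{p_0}2 .$$
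Apply this to the test that selects whichever of $\sigma_0^2$ and $\sigma_1^2(x)$ is closer to $\hat v$. These values differ by $\sigma_0^2\eta$, so $R(\hat v,\Theta^{**})\gtrsim h$.

The lower bound $\Delta^{1/3}$ is the classical one of [Hoffmann, 2001]. For the present risk it also follows by omitting the kicks. The expected sum in Step 3 is then $O(h^3/\Delta+h)$. So the minimax risk over $\Theta^*$ is $\gtrsim h$ for every sequence $h=o(\Delta^{1/3})$ with $h\ge\Delta^{2/5}$, which forces it to be $\gtrsim\Delta^{1/3}$. □
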